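# Heavy-ball sampling from bounded energy with arbitrary additive noise: the condition-number exponent tends to 2/3 in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many kinetic Langevin samplers consist of Polyak's heavy-ball recurrence and an additive noise. Existing proofs that they do not accelerate start the chain so far from equilibrium that the noise becomes negligible. We ask what noise can achieve when a bound on the initial energy is known. The step size and momentum are fixed, and the noise is any random sequence whose law does not depend on the target or the initial state. For smooth strongly convex potentials with condition number $\kappa$ in dimension $d\ge6$, we prove that total variation error $1/4$ from all initial states of energy at most $d$ requires $\kappa^{2d/(3d+2)}$ steps, up to logarithms. For $d\ge\log\kappa$ this is $\kappa^{2/3}$. Conversely, we construct a temporally correlated Gaussian noise that reaches error $\varepsilon$ from energy at most $E$ in $\kappa^{2/3}\operatorname{poly}(d,\log\kappa,\log E,1/\varepsilon)$ steps. Thus $2/3$ is the best exponent valid in all dimensions.

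## 1 Introduction

The cost of sampling a Gibbs measure $\mu_U\propto e^{-U}$ grows with the condition number $\kappa$ of $U$, and momentum is a standard way to reduce this growth. Once velocity is eliminated, OBABO, BAOAB, BBK, UBU and several other samplers become the heavy-ball method with additive noise (Bou-Rabee, 2026a; Sharma, 2026, Section 2.2).

Sharma (2026, Theorem 6) proves that samplers of this form cannot converge at rate $\kappa^{-1/2}$ uniformly over smooth strongly convex potentials and all initial states. The proof dilates the potential and the initial state until the noise disappears. It then applies the theorem of Goujaud, Taylor and Dieuleveut (2025), by which the noiseless method needs order $\kappa$ steps. Bou-Rabee (2026a) also uses dilation to obtain order $\kappa$ lower bounds for Strang splittings.

Dilation gives no information when the initial energy is comparable to that of the target. In this regime the noise matters, and the same paper of Sharma shows that its temporal correlation is a useful design parameter. This raises two questions. Does non-acceleration survive a bound on the initial energy? If so, does the cost remain of order $\kappa$ for every noise?

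**Contributions.** In dimension at least six the answer to the first question is yes. The answer to the second is no.

- We construct a correlated Gaussian noise with which the fixed-parameter heavy-ball recurrence samples every smooth strongly log-concave target in $\kappa^{2/3}$ steps, up to a polynomial in $d$, $\log\kappa$, $\log E$ and $1/\varepsilon$ (Theorem 1). Here $E$ is a known bound on the initial energy.
- For $d\ge6$ and $E\ge d$, no target-independent additive noise does better than $\kappa^{2d/(3d+2)}$, up to logarithms (Theorem 2). The noise need not be Gaussian, centred, stationary or integrable. Accuracy is required only at a single output time.
- If $\|\nabla^jU\|\le L^{j/2}$ for $3\le j\le k$ and $d\ge4k-2$, the lower bound still has an exponent above $1/2$. This exponent tends to $k/(2k-1)$ as $d\to\infty$ (Theorem 2).

Earlier work is compared with each theorem where it is stated.

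**Notation and overview.** We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ for the operator norm of a multilinear form. TV, KL and $\mathcal W_2$ denote total variation distance, relative entropy and the 2-Wasserstein distance. Positive constants $c,C$ may change from line to line.

Section 2 defines the cost. Section 3 presents the sampler, whose main estimate is proved in Appendix A. Section 4 proves the lower bound.

## 2 Heavy-ball samplers and their cost

For an integer $k\ge2$, let $\mathcal F_k$ be the class of $U\in C^\infty(\mathbb R^d)$ satisfying
$$mI_d\preceq\nabla^2U\preceq LI_d,\qquad \|\nabla^jU\|\le L^{j/2}\quad(3\le j\le k)$$
everywhere, and put $\kappa=L/m$. Thus $\mathcal F_2$ is the usual smooth strongly convex class. By rescaling space we take $L=1$ throughout.

A *heavy-ball sampler* consists of numbers $\alpha>0$ and $0\le\eta<1$, and a random sequence $(\Xi_n)_{n\ge1}$ in $\mathbb R^d$. Its iterates are
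$$X_{n+1}=X_n+\eta(X_n-X_{n-1})-\alpha\nabla U(X_n)+\Xi_{n+1}.\tag{2.1}$$
The energy of an initial state is
$$\mathcal E_U(x_{-1},x_0)=U(x_0)-\min U+\frac{|x_0-x_{-1}|^2}{2\alpha}.$$
For a kinetic Langevin splitting with a small time step $h$ we have $\alpha\approx h^2$. Then $\mathcal E_U$ approximates the Hamiltonian, which is of order $d$ at equilibrium.

Let $N_k(\kappa,d,E,\varepsilon)$ be the least $N\ge1$ for which some heavy-ball sampler satisfies
$$\mathrm{TV}(\operatorname{Law}(X_N),\mu_U)\le\varepsilon\tag{2.2}$$
for every $U\in\mathcal F_k$ and every deterministic initial state of energy at most $E$. The parameters and the law of $(\Xi_n)$ may depend on $k,\kappa,d,E,\varepsilon$, but not on $U$ or the initial state.

## 3 A correlated noise with exponent 2/3

Let $E\ge1$, $0<\varepsilon<1$ and $K=\lceil\log_2E\rceil$. With a large absolute constant $C_0$, set
$$\Lambda=C_0(d+\log\kappa)+\frac{K+1}{\varepsilon},\qquad M=\Lambda^{10},$$
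$$\gamma=\kappa^{-1/2},\qquad h=\kappa^{-1/6}M^{-7},\qquad \sigma=M^6h,\qquad N_0=\Big\lceil\frac{M}{\gamma h}\Big\rceil=\lceil M^8\kappa^{2/3}\rceil .$$
We use the OBABO parameters $\eta=e^{-\gamma h}$ and $\alpha=h^2(1+\eta)/2$.

Let $\xi_n,\zeta_n$ be independent $\mathcal N(0,T_nI_d)$ vectors, where $T_n=2^{K-\lfloor n/N_0\rfloor}$. As an exception, put $\zeta_n=0$ when $n=-1$ or $N_0$ divides $n$. The noise is
$$\Xi_{n+1}=h\sqrt{1-\eta^2}\,\xi_n+\sigma\{\zeta_{n+1}-(1+\eta)\zeta_n+\eta\zeta_{n-1}\}.\tag{3.1}$$
It is correlated over two steps, and its variance is halved after each stage of $N_0$ steps.

**Theorem 1.** *Let $d\ge1$ and $U\in\mathcal F_2$. From every initial state of energy at most $E$, the sampler (2.1), (3.1) satisfies (2.2) at time $N=(K+1)N_0$. In particular,*
$$N_2(\kappa,d,E,\varepsilon)\le2\Lambda^{81}\kappa^{2/3}.$$

The role of the correlation appears in the variable $Y_n=X_n-\sigma\zeta_n$, which satisfies
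$$Y_{n+1}=Y_n+\eta(Y_n-Y_{n-1})-\alpha\nabla U(Y_n+\sigma\zeta_n)+h\sqrt{1-\eta^2}\,\xi_n.\tag{3.2}$$
The mean force comes from a Gaussian smoothing of $U$, which is analytic on a scale longer than one step. The Verlet integrator therefore almost conserves a modified energy. The remaining force fluctuations add energy at rate $O(dh\sigma^2)$, which the friction $\gamma$ can absorb.

**Proposition 3.1.** *Let $U\in\mathcal F_2$. In (3.2), let $\zeta_0=0$ and let all other $\xi_n,\zeta_n$ be independent standard Gaussian vectors. If $\mathcal E_U(Y_{-1},Y_0)\le\Lambda$, then*
$$\mathrm{TV}(\operatorname{Law}(Y_{N_0}),\mu_U)\le\Lambda^{-1},\qquad \mathbb P\{\mathcal E_U(Y_{N_0-1},Y_{N_0})>\Lambda/2\}\le\Lambda^{-1}.$$

*Proof of Theorem 1.* During a stage with $T_n=T$, the sequence $Y_n/\sqrt T$ is the chain of Proposition 3.1 for the potential $U(\sqrt T\,\cdot)/T\in\mathcal F_2$. Hence a stage that starts with energy at most $T\Lambda$ ends with energy at most $T\Lambda/2$, except with probability $1/\Lambda$. The first stage starts with energy at most $2^K$. The last has $T=1$, and $X_N=Y_N$. The total error is at most $(K+1)/\Lambda\le\varepsilon$. ∎

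The published guarantees that we know for heavy-ball samplers on all of $\mathcal F_2$ are at best linear in $\kappa$ (Leimkuhler, Paulin and Whalley, 2024; Bou-Rabee, 2026a). Bou-Rabee (2026b) proves accelerated entropy decay for OBABO up to a bias that involves a Lipschitz constant of the Hessian.

Outside the heavy-ball class, Altschuler, Chewi and Zhang (2025) obtain exponent $5/6$ for a randomized midpoint method. Chen, Chewi, Rakhlin and Zhang (2026) obtain $2/3$ by rejection sampling on path space. Their dependence on $d$ and $\varepsilon$ is far better than ours. We have not optimized the polynomial factor, since Theorem 1 serves to identify the exponent of $\kappa$. Evaluating gradients at Gaussian perturbations of the iterate is an established device; see Chatterji et al. (2020) for its use in sampling.

## 4 Non-acceleration for every additive noise

**Theorem 2.** *Let $k\ge2$, $d\ge4k-2$ and $E\ge d$. There are $C$ and $\kappa_0$, depending only on $k$, such that for $\kappa\ge\kappa_0$,*
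$$N_k(\kappa,d,E,1/4)\ge\frac{\kappa^{p}}{(\log\kappa)^{C}},\qquad p=\frac{kd}{(2k-1)d+2k-2}>\frac12 .$$

For $k=2$ we have $p=2d/(3d+2)$. Consequently, no bound $C(d)\kappa^a$ with $a<2/3$ holds in all dimensions. When $E=d=\lceil\log\kappa\rceil$ and $\varepsilon=1/4$, Theorems 1 and 2 match up to powers of $\log\kappa$.

The proof adds a small random field with correlation length $\ell$ to a quadratic potential. Until the chain returns within a few multiples of $\ell$ of an earlier point, the field acts exactly as independent gradient noise. This gradient noise keeps the chain too hot. It also keeps the chain moving randomly, which prevents returns whatever $(\Xi_n)$ may be.

The use of self-avoidance to decorrelate a random force goes back to work on stochastic acceleration (Kesten and Papanicolaou, 1980). Oscillatory potentials are used for lower bounds on particular Langevin integrators by Chen, Chewi, Lu and Zhang (2026).

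In this section constants depend only on $k$, and $\kappa$ is large. Fix a sampler satisfying (2.2) with $\varepsilon=1/4$, and write $\delta=1-\eta$. We may assume $N\le\kappa^{2/3}$.

We may also assume $d\le\lceil\log\kappa\rceil$. Indeed, a sampler in dimension $d$ gives one in any smaller dimension: append quadratic coordinates started at rest at their minimizer, and project. Lowering $d$ to $\lceil\log\kappa\rceil$ changes $\kappa^p$ by at most a factor $e$.

### 4.1 Restrictions from quadratic potentials

**Lemma 4.1.** *We have $\alpha\le4$, $\delta\ge c/N$ and $\alpha\ge c\kappa\delta/N$. In particular,*
$$\delta/\alpha\le CN/\kappa\le C\kappa^{-1/3},\qquad \alpha\ge c\kappa/N^2.\tag{4.1}$$

*Proof.* Take $U=\lambda|x|^2/2$ with $\lambda\in[m,1]$. Start from two opposite states of energy $6$ on a coordinate axis. The outputs are $R\pm x_N$, where $R$ is the same random vector and $(x_n)$ solves the noiseless scalar recurrence. By (2.2), the laws $\mathcal N(\pm x_N,1/\lambda)$ are within $1/2$ in total variation, which forces $\lambda x_N^2\le1/2$. By homogeneity,
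$$|x_N|^2\le\frac1{24}\Big(|x_0|^2+\frac{|x_0-x_{-1}|^2}{\alpha\lambda}\Big)\tag{4.2}$$
for all real solutions, and hence for all complex ones. We apply this to $x_n=z^n$, where $z$ is a nonzero root of $z^2-(1+\eta-\alpha\lambda)z+\eta$.

If $\alpha>4$, then for $\lambda=1$ there is a root $z<-1$. Since $|1-1/z|^2\le4$, (4.2) gives $1\le1/12$. Thus $\alpha\le4$.

For $\lambda=m$, the roots are either complex conjugates or both in $[0,1)$. Order them so that $|z'|\le\sqrt\eta\le|z|$. Then $|1-z|^2\le|1-z||1-z'|=\alpha m$, and (4.2) gives $|z|^{2N+2}\le1/12$. Hence $1-|z|\ge c/N$. It follows that $\delta\ge1-|z|^2\ge c/N$ and $\alpha m\ge(1-|z|)(1-\sqrt\eta)\ge c\delta/N$. ∎

### 4.2 A random field with Gaussian gradients

**Lemma 4.2.** *There are an absolute constant $c_1>0$, a number $1\le A\le(\log\kappa)^C$, and smooth random functions $G,\widetilde G$ on $\mathbb R^d$, determined by independent standard Gaussians $(g_a)_{a\in\mathbb Z^d}$, such that:*

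1. *$\|\nabla^j\widetilde G\|\le A$ everywhere for $0\le j\le k$, for every realization;*
2. *$\nabla G(x)$ and $\nabla\widetilde G(x)$ depend only on those $g_a$ with $|a-x|_\infty\le6$;*
3. *for every $x$, $\nabla G(x)\sim\mathcal N(0,c_1^2I_d)$ and $\mathbb P\{\nabla\widetilde G(x)\ne\nabla G(x)\}\le1/\kappa$.*

*Proof.* Let $\phi_0(t)=\exp\{-1/(4-t^2)\}$ on $(-2,2)$, extended by zero. Normalize the vector $(\phi_0(t-a))_{a\in\mathbb Z}$ to unit length. The resulting smooth curve has 1-periodic speed. This speed never vanishes, because strict log-concavity makes the logarithmic derivatives of the nonzero entries distinct. Reparametrize the curve to constant speed, fixing the integers. We obtain a smooth $\phi$ supported in $[-2,2]$ with
$$\sum_a\phi(t-a)^2=1,\qquad\sum_a\phi(t-a)\phi'(t-a)=0,\qquad\sum_a\phi'(t-a)^2=c_1^2 .$$

Set $\phi_a(x)=\prod_i\phi(x_i-a_i)$ and $G=\sum_ag_a\phi_a$. The three identities give $\nabla G(x)\sim\mathcal N(0,c_1^2I_d)$. The product structure also gives, uniformly in $d$ and $x$,
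$$\operatorname{Var}\partial^\beta G(x)=\sum_a(\partial^\beta\phi_a(x))^2\le C,\qquad|\beta|\le k+1.\tag{4.3}$$

Call $a$ *good* if $|\partial^\beta G|\le C_1\log\kappa$ on $a+[-2,2]^d$ for all $|\beta|\le k$. This event involves only the $9^d$ coefficients $g_b$ with $|b-a|_\infty\le4$. If these are all at most $\kappa$ in absolute value, the functions $\partial^\beta G$ are $\kappa^C$-Lipschitz on the cube, because $d\le\lceil\log\kappa\rceil$. The cube has a $\kappa^{-C}$-net with at most $\exp(C\log^2\kappa)$ points. By (4.3) and a union bound, $a$ is good with probability at least $1-\exp(-\log^2\kappa)$ when $C_1$ is large.

Put $\widetilde G=G\sum_{a\text{ good}}\phi_a^2$. By (4.3) and the Cauchy–Schwarz inequality, $\sum_a|\partial^\beta(\phi_a^2)|\le C$. Hence $|\partial^\beta\widetilde G|\le C\log\kappa$ for $|\beta|\le k$, which proves (1). Property (2) follows from the supports. Finally, $\widetilde G=G$ near $x$ if the at most $5^d$ sites with $|a-x|_\infty\le2$ are good. This proves (3). ∎

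### 4.3 A linear comparison chain

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ have independent entries, uniform on $[1/8,1/4]$. Consider
$$\widehat X_{n+1}=\widehat X_n+\eta(\widehat X_n-\widehat X_{n-1})-\alpha D\widehat X_n+\Xi_{n+1}+B\sqrt{\alpha\delta}\,\xi_n.\tag{4.4}$$
Here $D$ and the initial state are jointly independent of $(\Xi_n)$. The $\xi_n$ are independent standard Gaussian vectors, independent of all these variables.

**Lemma 4.3.** *There are an absolute constant $B$ and a conditional law of the initial state $(x_{-1},x_0)$ given $D$ such that:*

1. *$\mathbb E\big[\tfrac12x_0^\top Dx_0+|x_0-x_{-1}|^2/(2\alpha)\big]\le d/100$;*
2. *$\mathbb P\{|\widehat X_N|^2\le800d\}\le1/10$;*
3. *for $0<\ell\le1/100$, the probability that $|\widehat X_n-\widehat X_{n'}|_\infty\le12\ell$ for some $0\le n'<n\le N$ is at most*
$$N(C\ell/\sqrt\alpha)^d+N^2\big(C\ell\log(1/\ell)\big)^d.\tag{4.5}$$

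*Proof.* Consider one coordinate, with curvature $\lambda$. By Lemma 4.1 its characteristic roots are $\sqrt\eta\,e^{\pm i\vartheta}$, where
$$2\sqrt\eta\cos\vartheta=1+\eta-\alpha\lambda,\qquad c\sqrt\alpha\le\vartheta\le\min\{\sqrt\alpha,\pi/2\},\qquad c\sqrt\alpha\le\frac{d\vartheta}{d\lambda}\le C\sqrt\alpha .$$
Let $(S_n)$ be the stationary solution of the scalar recurrence with $\Xi=0$ and with a constant $b$ in place of $B$. The Yule–Walker equations give its variance and correlations:
$$\Gamma=\frac{(1+\eta)b^2}{\lambda(2+2\eta-\alpha\lambda)},\qquad R_j=\eta^{j/2}\Big(\cos j\vartheta+\frac{\delta}{1+\eta}\cot\vartheta\,\sin j\vartheta\Big).$$
Draw the coordinates of the initial state independently from the laws of $(S_{-1},S_0)$. Since $1-R_1=\alpha\lambda/(1+\eta)$, the mean energy per coordinate is at most $\Gamma\le Cb^2$. A small absolute $b$ gives (1).

Given $D$ and $(\Xi_n)$, the coordinates of $\widehat X_N$ are independent Gaussians, each of variance at least
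$$B^2\alpha\delta\sum_{j=0}^{N-1}\eta^j\frac{\sin^2((j+1)\vartheta)}{\sin^2\vartheta}\ge cB^2 .$$
For this inequality, keep only $j\le c/\delta$. This is allowed since $N\ge c/\delta$, and the range contains many periods by (4.1). Bounding the density by its maximum shows that the probability in (2) is at most $(C/B)^d$. Choose $B\ge b$ large enough.

For (3), put $t=\frac j2\log(1/\eta)$. We have $|\sin j\vartheta|\le j\sin\vartheta$ and $\delta/(1+\eta)\le\frac12\log(1/\eta)$. Therefore
$$1-R_j\ge1-e^{-t}(1+t)+e^{-t}(1-\cos j\vartheta)\ge c(1-\cos j\vartheta).$$
Given $D$ and $(\Xi_n)$, a coordinate of $\widehat X$ has the law of $S$ plus an independent Gaussian process. Its increment over $j$ steps thus has standard deviation at least $c|\sin(j\vartheta/2)|$. Whatever its mean, this increment lies in $[-12\ell,12\ell]$ with probability at most
$$\min\{1,\,C\ell/|\sin(j\vartheta/2)|\}.$$

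If $j\sqrt\alpha\le1$, this is at most $C\ell/(j\sqrt\alpha)$. Otherwise $j\vartheta/2$ modulo $\pi$ has a density bounded by $C$, and averaging over $\lambda$ gives $C\ell\log(1/\ell)$. The coordinates are independent given $(\Xi_n)$. Taking $d$th powers and summing over $n'$ and $j$ proves (4.5). ∎

### 4.4 Proof of Theorem 2

Take $D$ and the initial state from Lemma 4.3. Take the field of Lemma 4.2 independent of these and of $(\Xi_n)$. Define
$$U(x)=\frac12x^\top Dx+\frac{\ell^k}{16A}\widetilde G(x/\ell),\qquad \ell^{k-1}=\frac{16AB}{c_1}\sqrt{\delta/\alpha}.$$
By (4.1), $\ell\le1/100$. The perturbation and its derivatives up to order $k$ are bounded by $1/16$, so $U\in\mathcal F_k$.

By Markov's inequality and Lemma 4.3(1), the initial energy is at most $d/2+1/8\le d$ with probability at least $0.98$. Also $\mu_U(|x|^2>800d)\le e^{1/8}/100\le0.02$. Averaging (2.2) over the potential and the initial state gives
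$$\mathbb P\{|X_N|^2\le800d\}\ge0.98\,(0.98-0.25)>0.7.\tag{4.6}$$

We now couple $X$ with $\widehat X$. Condition on $D$, the initial state and the whole sequence $(\Xi_n)$. At step $n\ge0$, reveal the coefficients $g_a$ with $|a-X_n/\ell|_\infty\le6$. Call $n$ a *return* if $|X_n-X_{n'}|_\infty\le12\ell$ for some $0\le n'<n$.

Before the first return, all coefficients revealed at step $n$ are new, and we set $\xi_n=-\nabla G(X_n/\ell)/c_1$. From the first return on, draw $\xi_n$ afresh. In both cases $\xi_n$ is standard Gaussian given the past. Hence these vectors have the joint law required in (4.4), and we use them to define $\widehat X$ from the same initial state.

By the choice of $\ell$, the two chains agree up to and including the first $n$ that is a return or has $\nabla\widetilde G(X_n/\ell)\ne\nabla G(X_n/\ell)$. Therefore $\mathbb P\{X_N\ne\widehat X_N\}$ is at most $N/\kappa$ plus (4.5). Comparing (4.6) with Lemma 4.3(2), one of the two terms in (4.5) must be at least $1/4$.

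By (4.1),
$$\ell^{k-1}\le(\log\kappa)^C(N/\kappa)^{1/2},\qquad(\ell/\sqrt\alpha)^{k-1}\le(\log\kappa)^CN^{k-1/2}\kappa^{-k/2}.$$
Raising the larger term of (4.5) to the power $(k-1)/d$ gives
$$N^{k-\frac12+\frac{k-1}d}\ge\frac{\kappa^{k/2}}{(\log\kappa)^C}\qquad\text{or}\qquad N^{\frac12+\frac{2(k-1)}d}\ge\frac{\kappa^{1/2}}{(\log\kappa)^C}.$$
The first alternative gives the exponent $p$. The second gives $d/(d+4k-4)$, which is at least $p$ because $d\ge4k-2$. ∎

**Remark 4.1.** In a fixed dimension $d\ge6$, a gap remains between the exponents $2d/(3d+2)$ and $2/3$. We do not prove that Theorem 2 is sharp for $k\ge3$. Its proof uses initial states with nonzero velocity, and does not cover parameters $\alpha,\eta$ that vary with $n$.

## Appendix A. Proof of Proposition 3.1

Constants in this appendix are absolute and independent of $C_0$. Since $\log N_0\le C\Lambda$, any quantity of the form $N_0^Ce^{-cM}$ is at most $1/M$ when $C_0$ is large. We call such quantities *negligible*. Note that
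$$\sigma\le1/M,\qquad h\sigma^2/\gamma=M^{-9},\qquad M\le\gamma hN_0\le2M.$$

### A.1 Truncation and phase space variables

Normalize $\min U=U(0)=0$. If $f\ge0$ is convex on $\mathbb R^n$ and $f(0)\le1$, then $f(z/2)\le(f(z)+1)/2$. Hence
$$\int e^{-f/2}\le2^{n+1}\int e^{-f}.\tag{A.1}$$

Let $\widehat U(x)=\inf_y\{U(y)+M|x-y|\}$. Its convex conjugate is that of $U$ restricted to the ball of radius $M$. Thus $\widehat U$ is convex and $M$-Lipschitz, with 1-Lipschitz gradient. It is nonnegative and satisfies $\widehat U(x)\ge\sqrt m|x|-1/2$. Because $|\nabla U|^2\le2U$, the sets $\{U\le M^2/2\}$ and $\{\widehat U\le M^2/2\}$ coincide, and the two functions and their gradients agree there.

Until Section A.5 we run (3.2) with $\widehat U$ in place of $U$. For a standard Gaussian $\zeta$, define
$$W(x)=\mathbb E\,\widehat U(x+\sigma\zeta),\qquad H(x,v)=W(x)+|v|^2/2,\qquad\nu\propto e^{-H}.$$
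The function $W$ is convex and $M$-Lipschitz, with $\nabla^2W\preceq I_d$ and $0\le W-\widehat U\le d\sigma^2/2$. Together with (A.1), this gives
$$\mathrm{TV}(\mu_W,\mu_U)\le C/M.\tag{A.2}$$

Put $w_n=(Y_{n+1}-Y_n)/h$, $V_n=w_n+\frac h2\nabla W(Y_n)$ and $Z_n=(Y_n,V_n)$. Let $\Phi$ be the velocity Verlet step of size $h$ for $H$. For $n\ge1$, (3.2) becomes
$$(Y_n,V_n^-)=\Phi(Z_{n-1}),\qquad V_n=\eta(V_n^-+e_n)+\sqrt{1-\eta^2}\,\xi_n,\tag{A.3}$$
where
$$e_n=-\frac{h(1+\eta)}{2\eta}\{\nabla\widehat U(Y_n+\sigma\zeta_n)-\nabla W(Y_n)\}.$$
Each step is therefore a Verlet step, a random kick, and an Ornstein–Uhlenbeck step of duration $\gamma h$ with generator $\mathcal O=\Delta_v-v\cdot\nabla_v$. Given the past, the kick is centred and bounded by $ChM$, and its second moment is at most $Cdh^2\sigma^2$.

### A.2 A modified energy

The next lemma is backward error analysis in the sense of Benettin and Giorgilli (1994), applied at the scale $\sigma$. We prove it in order to track the dimension.

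**Lemma A.1.** *There is a smooth function $Q$ on $\mathbb R^{2d}$, vanishing for $|v|\ge M$, such that*
$$|Q|+|\nabla_vQ|+\|\nabla_v^2Q\|\le CM^{-3},$$
*and $\widetilde H=H+Q$ satisfies $|\widetilde H\circ\Phi-\widetilde H|\le e^{-M}$ on $\{|v|\le M/2\}$.*

*Proof.* In the variables $(y,v)=(x/\sigma,v)$, the map $\Phi$ is the Verlet step $\Phi_\tau$ of size $\tau=M^{-6}$ for $W(\sigma y)+v\cdot v/2$. The Gaussian convolution formula shows that $W$ is entire, with $|\nabla W(\sigma y)|\le Me^{|\operatorname{Im}y|^2/2}$. Let $\Omega_r$ be the complex Euclidean $r$-neighbourhood of $\mathbb R^d\times\{|v|\le M\}$. On $\Omega_1$, the Hamiltonian vector fields of the two parts of $H$ are bounded by $2M$, and the Poisson bracket of these parts is bounded by $4M^2$.

The Baker–Campbell–Hausdorff formula gives a formal series $H+\sum_{j\ge1}\tau^jH_j$ that is invariant under $\Phi_\tau$ to all orders in $\tau$ (Hairer, Lubich and Wanner, 2006, Chapters III and IX). In Dynkin's form, $H_j$ is a linear combination of $j$-fold nested Poisson brackets of the two parts. The absolute values of its coefficients sum to at most $C^j$, since the noncommutative series $\log(e^{\tau\mathsf b/2}e^{\tau\mathsf a}e^{\tau\mathsf b/2})$ is majorized by $-\log(2-e^{2\tau})$.

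Apply Cauchy's estimate to each outer bracket, shrinking the radius by $1/(2j)$ each time. This gives $|H_j|\le M(CjM)^j$ on $\Omega_{1/2}$. Let $q=\lceil M\rceil$, $Q_\tau=\sum_{j=1}^q\tau^jH_j$ and $\tau_0=c/M^2$, with $c$ small. For complex $|\tau|\le\tau_0$, we obtain $|Q_\tau|\le M|\tau|/\tau_0$ on $\Omega_{1/2}$.

Fix a real point $z$ with $|v|\le M$. For $|\tau|\le\tau_0$, the substeps of $\Phi_\tau(z)$ stay in $\Omega_{1/2}$. The function
$$\tau\longmapsto(H+Q_\tau)(\Phi_\tau z)-(H+Q_\tau)(z)$$
is holomorphic on this disc, is bounded by $CM$, and vanishes to order $q+1$ at zero. By the Schwarz lemma, its modulus at $\tau=M^{-6}$ is at most $CM(CM^{-4})^{q+1}\le e^{-M}$.

At this $\tau$, Cauchy's estimate bounds $Q_\tau$ and its first two velocity derivatives by $CM^{-3}$ at real points with $|v|\le M$. Multiply $Q_\tau$ by a smooth radial cutoff equal to one for $|v|\le3M/4$ and zero for $|v|\ge M$. ∎

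### A.3 Entropy and Fisher information

For a phase space density $f$, write
$$I(f)=\int|\nabla_v\log f+v|^2f,\qquad J(f)=\int|\nabla\log f|^2f.$$
Both functionals are convex. For $n\ge1$, let $\rho_n$ be the density of $Z_n$. Put $\mathcal H_n=\mathrm{KL}(\rho_n\mid\nu)$, $I_n=I(\rho_n)$ and $J_n=J(\rho_n)$.

**Lemma A.2.** *We have $\mathcal H_1\le C\Lambda^2$, and*
$$\mathbb P\Big\{\max_{0\le n\le N_0}H(Z_n)>M^2/8\Big\}\le e^{-M},\tag{A.4}$$
$$\mathcal H_{n_2}+\gamma h\sum_{n_1<n\le n_2}I_n\le\mathcal H_{n_1}+C/M\qquad(1\le n_1\le n_2\le N_0),\tag{A.5}$$
$$\mathbb E|w_n|^2+m\,\mathbb E|Y_n|^2\le C\Lambda^2\qquad(1\le n\le N_0),\tag{A.6}$$
$$\gamma h\sum_{N_0/3\le n\le N_0}J_n\le M^2.\tag{A.7}$$

*Proof. Initial regularity.* Put $s^2=1-\eta^2$. The vector $Y_1$ is Gaussian with covariance $h^2s^2I_d$. Given $Y_1$ and $\zeta_1$, the vector $V_1$ is Gaussian with covariance $s^2I_d$, and its mean is $(C/h)$-Lipschitz in $Y_1$. Hence $J_1\le Cd/(hs)^2$, and the differential entropy of $Z_1$ is at least $d\log(hs^2)$. Also $\mathbb EH(Z_1)\le C\Lambda$ and $\log\int e^{-H}\le Cd\log(2d\kappa)$. Thus $\mathcal H_1\le C\Lambda^2$.

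*Tails.* Let $F=e^{\widetilde H/2}$, so that $\mathbb EF(Z_0)\le e^{C\Lambda}$. Suppose that $H(Z_n)\le M^2/8$, so $|V_n|\le M/2$. The three substeps act on $F$ as follows.

- The Verlet step multiplies $F$ by at most $\exp(e^{-M})$.
- The centred kick multiplies its mean by at most $1+CM^2dh^2\sigma^2\le1+d\gamma h$, by Taylor's formula.
- The Ornstein–Uhlenbeck step multiplies its mean by at most $e^{Cd\gamma h}$, because
$$\frac{2\,\mathcal OF}{F}=d+\Delta_vQ-v\cdot(v+\nabla_vQ)+\tfrac12|v+\nabla_vQ|^2\le Cd .$$

Consequently $e^{-Cd\gamma hn}F(Z_n)$, stopped when $H$ first exceeds $M^2/8$, is a supermartingale. The probability in (A.4) is at most $\exp(C\Lambda+CdM-M^2/16)\le e^{-M}$.

Since the force is bounded, the fourth moments of $Z_n$ are at most $N_0^C$. The event in (A.4) therefore contributes negligibly to expectations of functions of quadratic growth.

*Entropy.* The Verlet step preserves volume, and so does the kick for each fixed $\zeta_{n+1}$. Averaging over $\zeta_{n+1}$ can only increase differential entropy. The Ornstein–Uhlenbeck flow dissipates relative entropy at rate $I$, and $I$ decreases along that flow. Hence
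$$\mathcal H_{n+1}+\gamma hI_{n+1}\le\mathcal H_n+\mathbb E[H(\Phi Z_n)-H(Z_n)]+\tfrac12\mathbb E|e_{n+1}|^2 .$$
The kick terms sum to at most $CdM^{-8}$. In the Verlet terms write $H=\widetilde H-Q$. By Lemma A.1 and (A.4), the contributions of $\widetilde H$ have a negligible sum. Since the kick is centred and $|\mathcal OQ|\le CM^{-2}$,
$$|\mathbb EQ(Z_{n+1})-\mathbb EQ(\Phi Z_n)|\le C\gamma hM^{-2}.$$
The contributions of $Q$ therefore telescope to at most $C/M$, which proves (A.5).

The entropy inequality and (A.1) give $\mathbb EH(Z_n)\le2\mathcal H_n+Cd\le C\Lambda^2$. Outside the event in (A.4), we have $m|Y_n|^2\le2H(Z_n)$. This proves (A.6).

*Fisher information.* We use a mixed quadratic form as in Villani (2009). For fixed $\zeta_{n+1}$ and $\xi_{n+1}$, one step is a bi-Lipschitz map with constant Jacobian. Composing its shears shows that it transforms the score $(a,b)=(\nabla_x\log\rho_n,\nabla_v\log\rho_n)$ into $(a',b')$, where
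$$|a'-a|+|b'-b+ha|\le Ch(|b|+h|a|).$$
The form $\mathsf q(a,b)=|a|^2+a\cdot b+|b|^2$ therefore satisfies
$$\mathsf q(a',b')\le(1-h/3)\,\mathsf q(a,b)+Ch|b|^2.$$
The quantity $\mathcal J_n=\mathbb E\,\mathsf q(a,b)$ is convex in the density and lies between $J_n/2$ and $3J_n/2$. Integration by parts gives $\mathbb E|b|^2\le I_n+2d$. Averaging over the noise, we obtain
$$\mathcal J_{n+1}\le(1-h/3)\mathcal J_n+Ch(I_n+d).$$
Iterate from $\mathcal J_2\le N_0^C$. Since $hN_0\ge M$, the initial term is negligible for $n\ge N_0/3$. By (A.5), the left side of (A.7) is at most $C(\Lambda^2+dM)\le M^2$. ∎

### A.4 A time at which the entropy is small

Lu (2026) tests the momentum equation against a Brenier map to transfer dissipation from velocity to position. Bou-Rabee (2026b) discretizes that argument for OBABO. We use the same idea with a single Brenier map in space and time, a device used by Serre (2018).

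We need two standard facts.

- For probability densities $f,g$ with finite second moments, there is a convex $\psi$ whose gradient pushes $f$ forward to $g$. Its Alexandrov Hessian satisfies $f=g(\nabla\psi)\det\nabla^2\psi$, $f$-almost everywhere (Brenier, 1991; McCann, 1997).
- For convex $W$ and densities $f,g$ with finite second moments, the HWI inequality holds (Otto and Villani, 2000; Ambrosio, Gigli and Savaré, 2008, Chapter 10):
$$\mathrm{KL}(f\mid\mu_W)\le\mathrm{KL}(g\mid\mu_W)+\mathcal W_2(f,g)\Big(\int|\nabla\log f+\nabla W|^2f\Big)^{1/2}.\tag{A.8}$$

**Lemma A.3.** *There is $1\le n_1\le N_0-1$ such that $\mathcal H_{n_1}\le C\Lambda^{-3}$.*

*Proof. Choice of a window.* By (A.5) and the pigeonhole principle, there is an interval
$$\mathcal T=[t_0,t_0+1/\gamma]\subset[N_0h/2,(N_0-1)h]$$
such that $\gamma h\sum I_n\le C\Lambda^2/M$, where the sum runs over those $n$ with $nh$ within $2h$ of $\mathcal T$. On $\mathcal T$ let $\theta(t)=30\gamma s^2(1-s)^2$, where $s=\gamma(t-t_0)$. This is a log-concave probability density with $\theta\le C\gamma$ and $\theta'^2/\theta\le C\gamma^3$.

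*Moment equations.* For $t\in[nh,(n+1)h)$, let $f_t$ be the density of $(Y_n+(t-nh)w_n,w_n)$. Let $\hat r_t$ be the density of $Y_n$, and put $u_t(x)=\mathbb E[V_n\mid Y_n=x]$. Define
$$\bar f_t=\frac1h\int_{t-h}^tf_{t'}\,dt',\qquad \mathsf S=\begin{pmatrix}r&j^\top\\ j&\Pi\end{pmatrix}=\int\begin{pmatrix}1&v^\top\\ v&vv^\top\end{pmatrix}\bar f_t(x,v)\,dv.$$
By (A.3), $\mathbb E[w_n-w_{n-1}\mid Y_n]=-h(\nabla W+\gamma'u_{nh})(Y_n)$, where $\gamma'=(1-\eta)/(\eta h)\le2\gamma$. The motion is free between grid times. After the time average we therefore have, in distributions,
$$\partial_tr+\operatorname{div}j=0,\qquad\partial_tj+\operatorname{div}\Pi=-\hat r\,(\nabla W+\gamma'u).\tag{A.9}$$

The density $f_t$ is obtained from $\rho_n$ by two shears of size at most $h$. Hence $J(f_t)\le CJ_n$ and $I(f_t)\le CI_n+Ch^2(J_n+M^2)$. Also $\int|j|^2/r\,dx\le I(\bar f_t)$ and $\int\hat r|u|^2dx\le I_n$. By convexity and (A.7),
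$$\gamma\int_{\mathcal T}\Big\{I(\bar f_t)+\int\Big(\frac{|j|^2}r+\hat r|u|^2\Big)dx\Big\}dt\le\frac{C\Lambda^2}M.\tag{A.10}$$
The position marginal of $f_t$ is continuous in time, with derivative $-\int v\cdot\nabla_xf_t\,dv$. By (A.6), the $L^1$ norm of this derivative is at most $C\Lambda\sqrt{J_n}$. Thus (A.6) and (A.7) give
$$\int\theta\,\|\hat r_t-r_t\|_{L^1}\,dt\le Ch\Lambda M,\qquad\mathcal W_2(\hat r_t,r_t)\le Ch\Lambda.\tag{A.11}$$

*The test field.* Let $\mu'$ be $\mu_W$ conditioned on the compact convex set $\{W\le M\}$, and let $\pi_0=\mu_W(W\le M)$. By (A.1), $-\log\pi_0$ is negligible. Let $(\tau,y)=\nabla\psi(t,x)$ be the Brenier map from $\theta(t)r_t(x)$ to $\theta(t)\mu'(x)$. We may take $\psi$ convex on $\mathbb R^{1+d}$, with gradient in $\mathcal T\times\{W\le M\}$.

Test (A.9) with $\theta(t)\{(t,x)-\nabla\psi\}$, after first mollifying $\psi$. The mollified Hessians are positive semidefinite and converge almost everywhere to the Alexandrov Hessian. Fatou's lemma and dominated convergence give
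$$0\le\iint\theta\operatorname{tr}\{\mathsf S(I_{d+1}-\nabla^2\psi)\}+\iint\theta'\{r(t-\tau)+j\cdot(x-y)\}-\iint\theta\hat r(\nabla W+\gamma'u)\cdot(x-y).\tag{A.12}$$

Apply $\lambda\ge1+\log\lambda$ to the eigenvalues of $(\mathsf S/r)\nabla^2\psi$. This gives
$$\operatorname{tr}\{\mathsf S(I_{d+1}-\nabla^2\psi)\}\le r\big[\operatorname{tr}(\mathsf S/r)-d-1-\log\det(\mathsf S/r)\big]-r\log\det\nabla^2\psi .$$
The square bracket is twice the relative entropy, with respect to $\mathcal N(0,I_d)$, of the Gaussian with the same first two moments as $\bar f_t(\cdot\mid x)$. That Gaussian minimizes relative entropy among laws with these moments. By the Gaussian logarithmic Sobolev inequality, the integral of the bracket against $r_t$ is at most $I(\bar f_t)$.

The Jacobian equation reads
$$\log\det\nabla^2\psi=\log\frac{\theta(t)}{\theta(\tau)}+\log\frac{r_t(x)}{\mu_W(x)}+W(y)-W(x)+\log\pi_0 .$$
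Concavity of $\log\theta$ and convexity of $W$ give
$$\theta'(t)(t-\tau)\le\theta(t)\log\frac{\theta(t)}{\theta(\tau)},\qquad-\nabla W(x)\cdot(x-y)\le W(y)-W(x).$$
Substituting in (A.12), we obtain
$$\begin{aligned}\int\theta\,\mathrm{KL}(r_t\mid\mu_W)\,dt\le{}&\int\theta I(\bar f_t)\,dt-\log\pi_0+\iint\theta(\hat r-r)\{W(y)-W(x)\}\\&+\iint\big(|\theta'||j|+2\gamma\theta\hat r|u|\big)|x-y|.\end{aligned}\tag{A.13}$$

*The error terms.* The first term on the right is at most $C\Lambda^2/M$ by (A.10). Since $0\le W(y)\le M$ and $W$ is $M$-Lipschitz, (A.11) bounds the third term by $Ch\Lambda M^2$.

On the support of $\mu'$ we have $m|y|^2\le2W(y)\le2M$, and $\int W\,d\mu'\le Cd$ by (A.1). Together with (A.6), (A.11) and $\gamma^2=m$, this gives
$$\gamma^2\iint\theta(r+\hat r)|x-y|^2\le C\Lambda^2 .$$
The Cauchy–Schwarz inequality, the bound on $\theta'^2/\theta$ and (A.10) now bound the last term of (A.13) by $C\Lambda^2/\sqrt M=C\Lambda^{-3}$.

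By (A.8), (A.11) and (A.7), replacing $r_t$ by $\hat r_t$ on the left of (A.13) costs at most $Ch\Lambda M$. Finally, the chain rule for entropy and the Gaussian logarithmic Sobolev inequality give $\mathcal H_n\le\mathrm{KL}(\hat r_{nh}\mid\mu_W)+I_n/2$. Hence $\int\theta(t)\mathcal H_{\lfloor t/h\rfloor}\,dt\le C\Lambda^{-3}$, and the lemma follows. ∎

### A.5 Conclusion

Lemma A.3, (A.5) and Pinsker's inequality give $\mathrm{TV}(\rho_n,\nu)\le C\Lambda^{-3/2}$ for $n=N_0-1$ and $n=N_0$.

We have $\widehat U(Y_n+\sigma\zeta_n)\le H(Z_n)+|\zeta_n|$. By (A.4) and Gaussian tails, all gradient evaluations therefore lie in $\{\widehat U\le M^2/2\}$, except with negligible probability. On this event the truncated and original chains coincide. With (A.2), the original chain satisfies
$$\mathrm{TV}(\operatorname{Law}(Y_{N_0}),\mu_U)\le C\Lambda^{-3/2}.$$

Outside the same negligible events, $\mathcal E_U(Y_{N_0-1},Y_{N_0})\le3H(Z_{N_0-1})+1$. By (A.1), $\nu(3H+1>\Lambda/2)\le C4^de^{-\Lambda/12}$. The final energy thus exceeds $\Lambda/2$ with probability at most $C\Lambda^{-3/2}$.

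Both bounds are at most $1/\Lambda$ when $C_0$ is large, which proves Proposition 3.1. ∎
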